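# Smoothed Pairwise Filtering for Optimally Stable Robust Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust mean estimation is a basic step in learning with corrupted data or Byzantine workers. An estimator used inside an iterative method should also be stable: a small movement of its inputs should cause a small movement of its output. Coordinate-wise trimming is stable, but its error grows like $\sqrt d$ in dimension $d$. Spectral methods have optimal error, but come with no Lipschitz guarantee. We determine when the two properties are compatible. Consider $n$ vectors with an outlier fraction $\eta$ bounded away from $1/2$. For $1\le p\le2$, the smallest $p$-Wasserstein Lipschitz constant of an estimator with optimal error is
$$\Theta\big(1+\sqrt\eta\,\min\{n,d/\eta\}^{1/p-1/2}\big).$$
Thus dimension-free robustness and dimension-free stability can coexist exactly when $p\ge2$. The upper bounds come from a new polynomial-time estimator, smoothed pairwise filtering (SPF), and a subsampled variant. At $p=2$, SPF has the optimal Lipschitz constant $1+\Theta(\eta)$.

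**Keywords:** robust mean estimation, Byzantine learning, aggregation rule, Lipschitz continuity, Wasserstein distance

## 1 Introduction

Many learning methods repeatedly average vectors such as gradients or local models. When some of the vectors may be corrupted, the average is replaced by a robust aggregation rule. If a fraction $\eta$ is corrupted and the remaining vectors have variance at most $\sigma^2$ in every direction, the best possible error is of order $\sqrt\eta\,\sigma$.

The average is also 1-Lipschitz, and this property is easily lost in the replacement. It matters whenever two nearby runs of an algorithm are compared. Yang and Li (2023) assume a Lipschitz rule in order to control stale gradients. Ghazi et al. (2025) need a nonexpansive robust rule for private optimization, and work coordinate by coordinate because Euclidean rules such as the geometric median lack this property. Durocher and Kirkpatrick (2009) study the same instability of the geometric median in computational geometry.

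Existing rules fall into two classes. The first is represented by the coordinate-wise trimmed mean (Yin et al., 2018). It has a constant Lipschitz bound, but its error is governed by the total variance, which can be $d\sigma^2$ (Allouah et al., 2023a). The second consists of spectral filters, semidefinite programs and subset selection (Diakonikolas et al., 2017; Cheng et al., 2019; Allouah et al., 2023b). These reach error $O(\sqrt\eta\,\sigma)$, but rely on eigenvectors, thresholds or minimizers that can jump.

The closest work controls other quantities. Kothari et al. (2022) regularize a convex relaxation so that its weights change little when one point is replaced. Iverson et al. (2026) study the effect of replacing some points of a random sample. Nietert et al. (2024) and Pittas and Pensia (2025) bound the error when outliers are combined with Wasserstein perturbations. These are not Lipschitz bounds for small movements of all the inputs. To our knowledge, it has remained open whether any rule, efficient or not, has both optimal error and a dimension-free Lipschitz constant.

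We settle this question for every Wasserstein exponent $p$. Our contributions are the following.

- We propose smoothed pairwise filtering (SPF). It has optimal error, needs no knowledge of the scale, tolerates any fixed outlier fraction below $1/2$, and runs in polynomial time. Its Lipschitz constant is $1+O(\eta)$ for all $p\ge2$.
- We show that every rule with optimal error has Lipschitz constant $\Omega(\sqrt\eta\min\{n,d/\eta\}^{1/p-1/2})$ when $p<2$. A subsampled variant, SPFs, matches this bound in all four parameters.
- For $p=1$, constant $\eta$ and $n\ge d$, we find the whole trade-off between error and stability. In particular, the $\sqrt d$ error of the trimmed mean is unavoidable for a rule as stable as the average.

## 2 Preliminary

### 2.1 Notation

An input is a list $X=(x_1,\dots,x_n)$ of vectors in $\mathbb R^d$, with $n\ge2$. We fix $\gamma\in(0,1/2)$ and assume $0<\eta\le1/2-\gamma$. The letter $C$ denotes constants that depend only on $\gamma$.

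For an array $Y=(Y_e)$ with a finite index set, $\operatorname{avg}$ is the uniform average over the indices. We write
$$\|Y\|_p=(\operatorname{avg}\|Y_e\|^p)^{1/p},\qquad \|Y\|_{\rm op}=\max_{\|v\|=1}(\operatorname{avg}\langle Y_e,v\rangle^2)^{1/2}\le\|Y\|_2,$$
and $\|Y\|_\infty=\max_e\|Y_e\|$. Products of arrays are entrywise. For a scalar array $c$, the Cauchy–Schwarz inequality gives
$$\|\operatorname{avg}(cY)\|\le\|c\|_2\|Y\|_{\rm op}.\tag{1}$$

For $S\subseteq[n]$, let $\mu_S$ be the mean of $(x_i)_{i\in S}$, and let $\sigma_S^2$ be the largest eigenvalue of their covariance matrix.

### 2.2 Robust and Stable Rules

A rule is a map $T:(\mathbb R^d)^n\to\mathbb R^d$.

**Definition 1 ($\kappa$-robust).** A rule is $\kappa$-robust if, for every $X$ and every $S$ with $|S|\ge(1-\eta)n$,
$$\|T(X)-\mu_S\|\le\kappa\sqrt\eta\,\sigma_S.$$

Up to normalization, this is the criterion of Allouah et al. (2023b). Optimal error means $\kappa=O(1)$.

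**Definition 2 (Lipschitz constant).** $L_p(T)$ is the smallest $L$ such that $\|T(X)-T(X')\|\le L\|X-X'\|_p$ for all $X,X'$.

For a permutation-invariant rule, $L_p$ is the Lipschitz constant with respect to the $p$-Wasserstein distance between empirical distributions. It is nonincreasing in $p$, and equals $1$ for the average. The stability condition of Yang and Li (2023) reads $L_2\le\sqrt n$ in this notation.

## 3 Smoothed Pairwise Filtering

SPF works with the differences $\Delta_{ij}=x_i-x_j$, indexed by $[n]^2$, so it needs no initial center. It has three components: a scale, pair weights and point weights.

> **Algorithm 1: SPF**
>
> **Input:** $X$, $\eta$, $\gamma$.
> 1. Compute the scale $s$ by (2). If $s=0$, return the value shared by a majority of the points.
> 2. Compute the pair weights $w$ by (3).
> 3. Return the weighted mean (4).

### 3.1 Scale

Let $\mathcal P$ be the set of $\omega\in\mathbb R^{n\times n}$ for which some $b\in[0,1]^n$ satisfies, for all $i,j$,
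$$0\le\omega_{ij}\le b_i,\qquad \frac1n\sum_j\omega_{ij}\ge(1-\eta)b_i,\qquad \operatorname{avg}b\ge1-\eta.$$
The scale is
$$s=\min_{\omega\in\mathcal P}\|\sqrt\omega\,\Delta\|_{\rm op}.\tag{2}$$
Its square is the value of a semidefinite program. The algorithm uses only this value, since the minimizer may be unstable.

If $|S|\ge(1-\eta)n$, then $\omega=\mathbf 1_{S\times S}$ is feasible, so $s\le\sqrt2\,\sigma_S$. If $s=0$, any row with $b_i>0$ shows that at least $(1-\eta)n$ points coincide.

### 3.2 Pair Weights

Set $\rho^2=2s^2/(\gamma^2\eta)$. Let $(w,U)$ be the unique minimizer, over scalar arrays $w$ and vector arrays $U$ on $[n]^2$, of
$$\rho^2\|1-w\|_2^2+\|w\Delta-U\|_2^2+\|U\|_{\rm op}^2.\tag{3}$$
Strong convexity serves to stabilize the weights, as in Kothari et al. (2022). The variable $U$ replaces the squared spectral norm by its Moreau envelope, whose smoothness does not depend on $d$.

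### 3.3 Point Weights

A point is retained when it is linked to a clear majority, an idea also used in FriendlyCore (Tsfadia et al., 2022). Let $r_i=\frac1n\sum_jw_{ij}$, and let $a_i$ be $\frac4\gamma(r_i-\frac12-\frac\gamma4)$ clipped to $[0,1]$. The output is
$$T(X)=\operatorname{avg}(aX)/\operatorname{avg}a.\tag{4}$$
This rule is invariant under permutations. It commutes with translations, scalings and orthogonal maps.

### 3.4 SPF with Subsampling

For $p<2$ we combine SPF with sample-and-aggregate (Nissim et al., 2007). For a random vector $V$, let $\operatorname{Trim}(V)$ have $j$-th coordinate $3\int_{1/3}^{2/3}Q_j(u)\,du$, where $Q_j$ is the quantile function of $V_j$.

Given $\lambda\ge1$, put
$$m=\left\lceil\frac{60}{\gamma^2\eta}+\frac d{\lambda^2\eta}\right\rceil.$$
Let $X_I$ consist of $m$ independent uniform draws from $X$. Let $T_m$ be SPF on $m$ points with parameters $(1+\gamma)\eta$ and $\gamma/2$. These are admissible because $(1+\gamma)\eta\le1/2-\gamma/2$.

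SPFs is the deterministic rule $X\mapsto\operatorname{Trim}(T_m(X_I))$. When $n\le d/(\lambda^2\eta)$, we instead define SPFs to be SPF.

## 4 Robustness and Stability

This section states three theorems: an upper bound for SPF, an upper bound for SPFs, and a lower bound for all rules. The proofs are in Appendix A. Lemmas 1–3 concern inputs with positive scale.

**Lemma 1.** Let $\omega$ attain (2), and put $Y=w\Delta$ and $Z=Y-U$. For every pair $e$,
$$0<w_e\le1,\qquad \rho^2(1-w_e)=\langle\Delta_e,Z_e\rangle,\qquad \|Z_e\|\le\rho/2.$$
Moreover,
$$\operatorname{avg}(\omega(1-w))\le\gamma^2\eta/2,\qquad \|1-w\|_2^2\le3\eta,\qquad \|Y\|_{\rm op}\le3s/\gamma.$$

**Lemma 2.** At most $(1+\gamma)\eta n$ points have $a_i<1$. The set $A=\{i:a_i>0\}$ satisfies $\|\mathbf 1_A(X-T(X))\|_{\rm op}\le18s/\gamma^2$.

**Lemma 3.** Let primes denote quantities computed from a second input $X'$. Then
$$\max\{s,s'\}\,\|w-w'\|_2\le4\sqrt\eta\,\|\Delta-\Delta'\|_2.$$

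**Theorem 1.** SPF is $C$-robust. For all $X,X'$, with $\xi=X-X'$ and $\bar\xi=\operatorname{avg}\xi$, it satisfies
$$\|T(X)-T(X')-\bar\xi\|\le C\sqrt\eta\,\|\xi-\bar\xi\|_2.\tag{5}$$
Consequently $L_p(T)\le\sqrt{1+C\eta}$ for all $p\ge2$. On rational input, SPF can be evaluated to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

Thus SPF is the average plus a correction that is only $O(\sqrt\eta)$-Lipschitz. One consequence is that it loses little on clean data, at every sample size and in every dimension.

**Corollary 1.** If the $x_i$ are independent $N(\mu,I)$, then SPF is unbiased and its covariance is at most $(1+C\eta)I/n$.

For smaller $p$, inequality (5) gives $L_p\le1+C\sqrt\eta\,n^{1/p-1/2}$. Subsampling replaces $n$ by $m$, and the next lemma shows that it preserves accuracy.

**Lemma 4.** Suppose $|S|\ge(1-\eta)n$. With probability at least $9/10$, the sample $X_I$ has a set $K$ of at least $(1-(1+\gamma)\eta)m$ positions such that
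$$\sigma_K\le C\lambda\sigma_S,\qquad \|\mu_K-\mu_S\|\le C\lambda\sqrt\eta\,\sigma_S.$$

**Theorem 2.** For every $\lambda\ge1$, SPFs is $C\lambda$-robust and satisfies, for all $p\in[1,2]$,
$$L_p\le C\left(1+\sqrt\eta\,\min\left\{n,\frac d{\lambda^2\eta}\right\}^{1/p-1/2}\right).$$

The lower bound assumes neither equivariance nor efficiency.

**Theorem 3.** Let $\eta n$ be a positive integer, $\kappa\ge1$ and $p\in[1,2]$. Every $\kappa$-robust rule satisfies
$$L_p\ge\max\left\{(1-\eta)^{-1/p},\ \frac{\sqrt\eta}{1000\,\kappa}\min\left\{n,\ d+\frac d{\kappa^2\eta}\right\}^{1/p-1/2}\right\}.$$

Theorem 2 with $\lambda=1$ and Theorem 3 give the main characterization.

**Corollary 2.** Fix a sufficiently large $\kappa$, depending only on $\gamma$. Let $\eta n$ be a positive integer and $p\in[1,2]$. The infimum of $L_p$ over $\kappa$-robust rules is
$$\Theta\big(1+\sqrt\eta\,\min\{n,d/\eta\}^{1/p-1/2}\big),$$
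with constants depending only on $\gamma$ and $\kappa$.

At $p=2$, Theorems 1 and 3 sharpen this to $1+\Theta(\eta)$. At $p=1$, with constant $\eta$ and $n\ge d$, Theorem 3 says $\kappa L_1=\Omega(\sqrt d)$. Theorem 2 attains this for every $\kappa$ between a constant and $\sqrt d$.

Finally, the exact nonexpansiveness that Ghazi et al. (2025) use coordinate-wise has no Euclidean counterpart, whatever the error.

**Proposition 1.** If $d\ge2$ and $\eta n\ge1$, every translation-equivariant rule that is $\kappa$-robust for some finite $\kappa$ has $L_\infty>1$.

## 5 Conclusion

We have determined the best Lipschitz constant of a robust mean estimator with optimal error. For $p\ge2$, SPF is within a factor $1+O(\eta)$ of the average. For $p<2$, polynomial dependence on the dimension is necessary, and SPFs attains the optimal order. We have not optimized the dependence on $\gamma$. For growing $\kappa$, our bounds match in the case $p=1$ described above, but can differ by a power of $\kappa$ in other cases.

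## Appendix A. Proof Details

### A.1 Proof of Lemma 1

We use the following facts about Moreau envelopes (Bauschke and Combettes, 2017, Chapter 12). Let $\Phi$ be a finite convex function on a Euclidean space, and let $U(Y)$ minimize $\|Y-U\|_2^2+\Phi(U)$. The minimum value is a convex differentiable function of $Y$, with gradient $2Z(Y)$, where $Z(Y)=Y-U(Y)$. The map $Z$ is firmly nonexpansive. For arrays this reads
$$\operatorname{avg}\langle Y-Y',Z-Z'\rangle\ge\|Z-Z'\|_2^2.\tag{6}$$

Take $\Phi=\|\cdot\|_{\rm op}^2$, and write $\operatorname{avg}(Y_eY_e^\top)=\sum_k\nu_k^2v_kv_k^\top$ with orthonormal $v_k$ and $\nu_k\ge0$. The closest array to $Y$ with $\|U\|_{\rm op}\le\tau$ is obtained by clipping the singular values $\nu_k$ at $\tau$. The best $\tau$ minimizes $\sum_k(\nu_k-\tau)_+^2+\tau^2$, so $\sum_k(\nu_k-\tau)_+=\tau$. Therefore
$$Z_e=BY_e,\qquad B=\sum_{k:\nu_k>\tau}\frac{\nu_k-\tau}{\nu_k}\,v_kv_k^\top,\qquad B\succeq0,\quad\operatorname{tr}B\le1.$$

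Stationarity of (3) in $w_e$ gives
$$\rho^2(1-w_e)=\langle\Delta_e,Z_e\rangle=w_e\Delta_e^\top B\Delta_e.$$
Hence $w_e=\rho^2/(\rho^2+\Delta_e^\top B\Delta_e)\in(0,1]$. Since $B^2\preceq B$,
$$\|Z_e\|^2\le Y_e^\top BY_e=\rho^2w_e(1-w_e)\le\rho^2/4.$$
Also,
$$\operatorname{avg}(\omega(1-w))\le\rho^{-2}\operatorname{tr}\big(B\operatorname{avg}(\omega\Delta\Delta^\top)\big)\le s^2/\rho^2=\gamma^2\eta/2.$$

The constraints of $\mathcal P$ give $\operatorname{avg}\omega\ge(1-\eta)^2$, so $\|1-\omega\|_2^2\le2\eta$. Evaluating (3) at $(\omega,\omega\Delta)$ bounds its minimum by $2\eta\rho^2+s^2$. This quantity is at most $3\eta\rho^2$, which bounds $\|1-w\|_2^2$. It is also at most $4.25\,s^2/\gamma^2$, which gives
$$\|Y\|_{\rm op}\le\|Z\|_2+\|U\|_{\rm op}\le\sqrt{8.5}\,s/\gamma\le3s/\gamma.\qquad\square$$

### A.2 Proof of Lemma 2

Let $(\omega,b)$ attain (2). If $a_i<1$, then $r_i<1/2+\gamma/2$, and
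$$\frac1n\sum_j\omega_{ij}(1-w_{ij})\ge(1-\eta-r_i)b_i\ge\gamma b_i/2.$$
Lemma 1 then gives $\operatorname{avg}(b\mathbf 1_{a<1})\le\gamma\eta$. The fraction of points with $a_i=1$ is at least $\operatorname{avg}(b\mathbf 1_{a=1})\ge1-(1+\gamma)\eta$. In particular, $\operatorname{avg}a\ge1/2$.

Fix a unit vector $v$ and put $h_i=\frac1n\sum_j|\langle Y_{ij},v\rangle|$, so that $\|h\|_2\le\|Y\|_{\rm op}$. For $i,k\in A$,
$$\frac1n\sum_j\min\{w_{ij},w_{kj}\}\ge r_i+r_k-1\ge\gamma/2.$$
Since $x_i-x_k=\Delta_{ij}-\Delta_{kj}$ for every $j$, it follows that
$$\tfrac\gamma2|\langle x_i-x_k,v\rangle|\le h_i+h_k.$$
Averaging over $k$ with weights $a_k/\operatorname{avg}a\le2$ gives
$$\tfrac\gamma2|\langle x_i-T(X),v\rangle|\le h_i+2\|h\|_2\qquad(i\in A).$$
Therefore $\|\mathbf 1_A(X-T(X))\|_{\rm op}\le6\|Y\|_{\rm op}/\gamma\le18s/\gamma^2$. $\square$

### A.3 Proof of Lemma 3

Assume $s\ge s'$. Put $D=\Delta-\Delta'$, $\delta=\|D\|_2$ and $u=w-w'$. The scale is a minimum of functions of $\Delta$ that are 1-Lipschitz for $\|\cdot\|_2$, so $s-s'\le\delta$. Thus
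$$\rho^2-\rho'^2\le2\rho\,\frac{\sqrt2\,\delta}{\gamma\sqrt\eta}.$$

Subtracting the two stationarity conditions gives, entrywise,
$$\rho^2u=(\rho^2-\rho'^2)(1-w')-\langle\Delta,Z-Z'\rangle-\langle D,Z'\rangle.\tag{7}$$
Multiply by $u$ and average. We bound the three resulting terms in turn.

- The first is at most $5\rho\delta\|u\|_2/\gamma$, because $\|1-w'\|_2\le\sqrt{3\eta}$.
- For the second, use $u\Delta=Y-Y'-w'D$. By (6), the term is at most $-\|Z-Z'\|_2^2+\delta\|Z-Z'\|_2\le\delta^2/4$.
- The third is at most $\rho\delta\|u\|_2/2$, because $\|Z'_e\|\le\rho'/2\le\rho/2$ for every $e$.

So $z=\rho\|u\|_2$ satisfies $z^2\le(5/\gamma+1/2)\delta z+\delta^2/4$. This implies $z\le(5/\gamma+1)\delta\le5.5\,\delta/\gamma$. Substituting $s=\gamma\rho\sqrt{\eta/2}$ proves the lemma. $\square$

### A.4 Proof of Theorem 1

First consider inputs with positive scale, and abbreviate $T=T(X)$ and $T'=T(X')$. Since $\operatorname{avg}(a(X-T))=0$, inequality (1) and Lemma 2 show that
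$$\|\operatorname{avg}(c(X-T))\|\le18\gamma^{-2}s\,\|a-c\|_2\qquad\text{whenever }0\le c\le a.\tag{8}$$

**Robustness.** Let $J=S\cap\{i:a_i=1\}$. Its complement has relative size at most $(2+\gamma)\eta\le\min\{3\eta,1-\gamma\}$. By (8),
$$\|\operatorname{avg}(\mathbf 1_J(X-T))\|\le18\gamma^{-2}s\sqrt{3\eta}.$$
By (1),
$$\|\operatorname{avg}(\mathbf 1_J(X-\mu_S))\|=\|\operatorname{avg}(\mathbf 1_{S\setminus J}(X-\mu_S))\|\le\sqrt{3\eta}\,\sigma_S.$$
The two averages on the left differ by $(|J|/n)(\mu_S-T)$. Since $|J|/n\ge\gamma$ and $s\le\sqrt2\,\sigma_S$, we get $\|T-\mu_S\|\le C\sqrt\eta\,\sigma_S$.

**Stability.** Let $c=\min\{a,a'\}$. It equals $1$ outside a set of relative size at most $2(1+\gamma)\eta\le\min\{3\eta,1-\gamma\}$. Hence $\operatorname{avg}c\ge\gamma$ and $\|1-c\|_2\le\sqrt{3\eta}$. We have the identity
$$(\operatorname{avg}c)(T-T'-\bar\xi)=\operatorname{avg}((c-1)(\xi-\bar\xi))-\operatorname{avg}(c(X-T))+\operatorname{avg}(c(X'-T')).$$
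The first term has norm at most $\sqrt{3\eta}\,\|\xi-\bar\xi\|_2$. For the other two, note that $\|a-a'\|_2\le\frac4\gamma\|w-w'\|_2$. By (8) and Lemma 3, their norms sum to at most
$$36\gamma^{-2}\max\{s,s'\}\|a-a'\|_2\le576\,\gamma^{-3}\sqrt\eta\,\|\Delta-\Delta'\|_2.$$
As $\|\Delta-\Delta'\|_2=\sqrt2\,\|\xi-\bar\xi\|_2$, this proves (5).

Now $\|\xi\|_2^2=\|\bar\xi\|^2+\|\xi-\bar\xi\|_2^2$, so Cauchy–Schwarz gives $L_2\le\sqrt{1+C\eta}$. For $p\ge2$ we have $L_p\le L_2$.

**Zero scale.** Inputs with positive scale are dense. The rule therefore extends continuously to all inputs, and both inequalities persist. If $s=0$, some admissible $S$ has $\sigma_S=0$. Robustness then forces the extension to equal the majority value, as in Algorithm 1.

**Running time.** Sort the points by first coordinate, and add $k\varepsilon'$ to the first coordinate of the $k$-th point, where $\varepsilon'=\varepsilon/(Cn)$. By (5), this changes the output by at most $\varepsilon/2$. First coordinates are now $\varepsilon'$-separated, so
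$$s^2\ge\varepsilon'^2(1-\eta)(1-\eta-1/n)\ge\gamma\varepsilon'^2/2.$$
The ellipsoid method solves (2) and (3) to polynomially many bits in polynomial time. The lower bound on $s$ gives strong convexity in $w$, which turns accuracy in value into accuracy in $w$. Equation (7) with $D=0$ controls the effect of an error in $\rho$. Finally, (4) is Lipschitz in $w$ with denominator at least $1/2$. $\square$

### A.5 Proof of Corollary 1

SPF commutes with translations and with $X\mapsto-X$, so it is unbiased. As a function of the $nd$ Gaussian coordinates, it is $\sqrt{(1+C\eta)/n}$-Lipschitz. The Gaussian Poincaré inequality says that an $L$-Lipschitz real function of a standard Gaussian vector has variance at most $L^2$. Apply it to $\langle T,v\rangle$ for each unit vector $v$. $\square$

### A.6 Proof of Lemma 4

The proof uses the barrier of Batson et al. (2012), with random shifts as in Srivastava and Vershynin (2013) and discarded samples as in Charikar et al. (2017).

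Let $i_1,\dots,i_m$ be the sampled indices. Put $y_k=(x_{i_k}-\mu_S)/\sigma_S$ if $i_k\in S$ and $\sigma_S>0$, and $y_k=0$ otherwise. Then $\mathbb Ey_k=0$ and $\mathbb Ey_ky_k^\top\preceq I$.

Set $\varphi=\gamma\eta/24$, and start with $M=0$ and $u=d/\varphi$. At step $k$, write $y=y_k$, $H=(uI-M)^{-1}$ and $q=y^\top H^2y/\operatorname{tr}H^2$. Put $k$ in $K$ if
$$i_k\in S,\qquad y^\top Hy\le1/2,\qquad q\le1/(4\varphi).$$
In that case, add $yy^\top$ to $M$ and add $4q$ to $u$.

We claim that $uI\succ M$ and $\operatorname{tr}H\le\varphi$ throughout. Both hold initially. Consider an accepted step, and let $G=((u+4q)I-M)^{-1}$ for the old $u$ and $M$. This matrix commutes with $H$, and $H/2\preceq G\preceq H$ because $4qH\preceq I$. Since $y^\top Gy\le1/2$, the new $uI-M$ is positive definite. By the Sherman–Morrison formula and $H-G=4qHG$, the new trace is
$$\operatorname{tr}G+\frac{y^\top G^2y}{1-y^\top Gy}\le\operatorname{tr}H-2q\operatorname{tr}H^2+2y^\top H^2y=\operatorname{tr}H.$$
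This proves the claim.

Given the past, $\mathbb E[y^\top Hy]\le\varphi$ and $\mathbb Eq\le1$. By Markov's inequality, one of the last two tests fails with conditional probability at most $6\varphi$. We draw three conclusions.

1. The number of discarded positions is stochastically dominated by $\operatorname{Bin}(m,(1+\gamma/4)\eta)$. By Chebyshev's inequality, it exceeds $(1+\gamma)\eta m$ with probability at most $2/(\gamma^2\eta m)\le1/30$.
2. At the end, $\mathbb E\lambda_{\max}(M)\le\mathbb Eu\le d/\varphi+4m\le C\lambda^2m$.
3. Since $\mathbb Ey_k=0$, Cauchy–Schwarz bounds the norm of the conditional mean of $y_k\mathbf 1_{k\in K}$ by $\sqrt{6\varphi}$. The centered terms are orthogonal, each with second moment at most $d$. Hence
$$\mathbb E\Big\|\sum_{k\in K}y_k\Big\|\le m\sqrt{6\varphi}+\sqrt{md}\le2\lambda\sqrt\eta\,m.$$

Apply Markov's inequality with factor $30$ to items 2 and 3. All three bounds then hold with probability at least $9/10$, and on that event $|K|\ge m/2$. The lemma follows from
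$$\sigma_K^2\le\frac{\sigma_S^2\lambda_{\max}(M)}{|K|},\qquad \mu_K-\mu_S=\frac{\sigma_S}{|K|}\sum_{k\in K}y_k.\qquad\square$$

### A.7 Proof of Theorem 2

Put $\theta=1/p-1/2\in[0,1/2]$. For arrays of length $k$ we have $\|\xi\|_2\le k^\theta\|\xi\|_p$. By (5), SPF on $k$ points has $L_p\le1+C\sqrt\eta\,k^\theta$. This settles the case $n\le d/(\lambda^2\eta)$.

Otherwise, let $V=T_m(X_I)$ and $V'=T_m(X'_I)$, using the same sampled indices.

**Stability.** Quantile functions satisfy $\int_0^1|Q_j-Q'_j|\le\mathbb E|V_j-V'_j|$. By convexity of the norm,
$$\|\operatorname{Trim}(V)-\operatorname{Trim}(V')\|\le3\,\mathbb E\|V-V'\|\le3(1+C\sqrt\eta\,m^\theta)\,\mathbb E\|X_I-X'_I\|_p.$$
By Jensen's inequality, the last expectation is at most $\|X-X'\|_p$. The definition of $m$ and $\theta\le1/2$ give $\sqrt\eta\,m^\theta\le C+\sqrt\eta\,(d/(\lambda^2\eta))^\theta$.

**Robustness.** By Lemma 4 and Theorem 1, the event $E=\{\|V-\mu_S\|\le\varepsilon\}$ has probability at least $9/10\ge3/4$, where $\varepsilon=C\lambda\sqrt\eta\,\sigma_S$.

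For $u\in[1/3,2/3]$, the event $|V_j-\mu_{S,j}|\ge|Q_j(u)-\mu_{S,j}|$ has probability at least $1/3$. Its intersection with $E$ therefore has probability at least $1/12$, so
$$(Q_j(u)-\mu_{S,j})^2\le12\,\mathbb E[(V_j-\mu_{S,j})^2\mathbf 1_E].$$
Averaging over $u$ and summing over $j$ gives $\|\operatorname{Trim}(V)-\mu_S\|^2\le12\varepsilon^2$. $\square$

### A.8 Proof of Theorem 3

Let $f=\eta n$, $\theta=1/p-1/2$ and $L=L_p(T)$. We may assume $L<\infty$.

A robust rule must return $x$ whenever $n-f$ inputs equal $x$. Compare the zero input with an input consisting of $n-f$ copies of a unit vector and $f$ zeros. This gives $L\ge(1-\eta)^{-1/p}\ge1$.

**Step 1: symmetrization.** Replace $T$ by the average of $Q^\top T(Qx_{\pi(1)},\dots,Qx_{\pi(n)})$ over uniformly random orthogonal matrices $Q$ and permutations $\pi$. This preserves robustness and the Lipschitz bound. The new rule is permutation invariant and commutes with orthogonal maps. Reflection across the linear span of the inputs fixes $X$, so $T(X)$ lies in that span.

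**Step 2: parameters.** For $d\le2$ the second bound in the theorem is less than $1$, so assume $d\ge3$. Set
$$n_0=\min\{n,9\kappa^2f\},\qquad g=\lceil n_0/(d-2)\rceil,\qquad N=\lfloor n_0/g\rfloor\le d-2.$$
We will prove
$$L\ge\frac{\sqrt\eta}{128\,\kappa}(n/g)^\theta.\tag{9}$$
This suffices, because $n/g\ge\min\{n,(d+d/(\kappa^2\eta))/60\}$ and $128\sqrt{60}<1000$.

If $g>f/2$, the right side of (9) is less than $1$. Otherwise, let $\ell=\lfloor f/(2g)\rfloor$. Then
$$f/4\le\ell g\le f/2,\qquad (N-\ell)g\ge n_0-f>0.$$
Define
$$\varepsilon=\kappa\sqrt{2\eta},\qquad R=\sqrt{n/g},\qquad h=\frac{4\varepsilon n}{\ell g}.$$
Put $\beta=0$ if $n_0<n$, and $\beta=4\varepsilon$ if $n_0=n$.

**Step 3: the inputs.** Choose orthonormal vectors $e_*,e_0,e_1,\dots,e_N$. For $J\subset[N]$ with $|J|=\ell$, let $X^J$ contain a group of $g$ copies of each vector
$$z_j=\beta e_*+Re_j+h\mathbf 1_{j\in J}\,e_0,\qquad j\in[N],$$
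followed by $n-Ng$ zeros.

The $z_j$ are linearly independent, so $T(X^J)=\sum_j\alpha_jz_j$ with unique coefficients. By symmetry, these equal a common value $\alpha$ outside $J$ and a common value $\alpha'$ on $J$.

Let $S$ contain the groups outside $J$, together with the zeros if $n_0<n$. In both cases $|S|\ge n-f$. The second moment about $\beta e_*$ gives $\sigma_S^2\le gR^2/|S|\le2$. Hence $\|T(X^J)-\mu_S\|\le\varepsilon$.

**Step 4: the two coefficients differ.** The $e_0$ coordinate gives $\ell h|\alpha'|\le\varepsilon$, so $|\alpha'|\le g/(4n)$.

If $n_0<n$, the coordinates $e_j$ with $j\notin J$ give
$$R\sqrt{N-\ell}\;\big|\alpha-g/|S|\big|\le\varepsilon.$$
Here $(N-\ell)g\ge8\kappa^2f=4\varepsilon^2n$, so $R\sqrt{N-\ell}\ge2\varepsilon n/g$. Thus $\alpha\ge g/(2n)$.

If $n_0=n$, the $e_*$ coordinate gives $(N-\ell)\alpha+\ell\alpha'\ge3/4$. Since $\ell|\alpha'|\le1/4$, we get $\alpha\ge1/(2N)\ge g/(2n)$.

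In both cases, $\alpha-\alpha'\ge g/(4n)$.

**Step 5: exchange two groups.** Take $i\notin J$ and $j\in J$, and let $J'=(J\setminus\{j\})\cup\{i\}$. Only $2g$ points move, each by $h$, so
$$\|X^J-X^{J'}\|_p=h(2g/n)^{1/p}.$$
Up to a permutation, $X^{J'}$ is also the image of $X^J$ under the orthogonal map that swaps $e_i$ and $e_j$. Consequently
$$\|T(X^J)-T(X^{J'})\|=\sqrt2\,R(\alpha-\alpha')\ge\tfrac{\sqrt2}4\sqrt{g/n}.$$
Dividing gives $L\ge\frac{\sqrt2}{8h}(n/g)^\theta$. Since $h\le16\sqrt2\,\kappa/\sqrt\eta$, inequality (9) follows. $\square$

### A.9 Proof of Proposition 1

Suppose $L_\infty(T)\le1$. Convolve $T$ with a smooth, compactly supported probability density. The result $F$ is smooth, translation equivariant and within bounded distance of $T$, and it satisfies $L_\infty(F)\le1$.

Its Jacobians $J_i=\partial F/\partial x_i$ satisfy
$$\sum_iJ_i=I,\qquad \sum_i\|J_i^\top v\|\le\|v\|\quad\text{for all }v.$$
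Equality therefore holds in the triangle inequality, so each $J_i^\top v$ is a multiple of $v$. As this holds for all $v$, we have $J_i=c_i(X)I$.

It follows that the $k$-th coordinate of $F$ depends only on the $k$-th coordinates of the inputs. Thus $c_i$ depends only on the first coordinates, and also only on the second coordinates. It is therefore constant.

Some $c_i$ is nonzero. Sending that $x_i$ to infinity with the other inputs fixed makes $F$, and hence $T$, unbounded. This contradicts robustness. $\square$
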